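# Two Canadian Travelers Can Be Cheaper Than One

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent Canadian Traveler Problem, $n$ agents must all cross an undirected graph whose edges are blocked independently with known probabilities. They share their observations, may wait for free, and minimize their expected combined travel cost. We ask whether this combined cost can be lower than the optimal cost of one agent traveling alone, and show that it can be lower by an arbitrarily large factor. On two-terminal series-parallel graphs of nesting depth $h$, the worst-case factor is $\Theta(h)$ for every $n\ge2$, and the worst-case gain of interleaved over sequential travel is $\Theta(n+h)$. Moreover, for every $m$ there are series-parallel instances on which $m+1$ agents pay arbitrarily less in total than any smaller fleet. The instances that exhibit these gaps are very large.

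## Introduction

In the Canadian Traveler Problem (CTP) (Papadimitriou and Yannakakis 1991; Nikolova and Karger 2008), an agent must cross a weighted graph in which edges may be blocked. It knows the blocking probabilities, but sees the status of an edge only from one of its endpoints. Bnaya et al. (2011) extended CTP to a fleet of trucks that all have to reach the same target. The trucks travel either one after another or with interleaved moves. Bnaya et al. solved the sequential version on disjoint paths, conjectured that interleaving does not help there, and observed that it can help on other graphs.

Suppose that the owner of the fleet has only one load to deliver. Can it pay to send a second, empty truck along with it? The second truck sees no farther than the first, is charged for every move, and must also reach the target. If the trucks travel sequentially the answer is no, since the first one faces the single-agent problem. To our knowledge, the question has not been asked for interleaved travel.

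We show that the second truck can reduce the total expected cost by any factor. The proof has two parts. First, every graph can be modified so that two agents pay essentially once for each edge they use, while a lone agent gains almost nothing. Second, the advantage of paying once per edge is unbounded. On series-parallel graphs of nesting depth $h$, we prove that the worst-case ratio between a lone agent and a fleet lies between $h/288$ and $20h+2$. Finally, we show that the third truck, and each later one, can again be worth an arbitrarily large factor.

Paying once per edge is the cost model of expanding search (Alpern and Lidbetter 2013). Our analysis of it uses the index theory of Whittle (1980), as developed by Dumitriu, Tetali, and Winkler (2003) and Brown and Smith (2013). Li and Liu (2021) give constant-factor approximations for a single level of Markov chains with switching costs, whereas our gap comes from nesting such choices. The cost of walking between the branches of a search is also studied in explorable heap selection (Karp, Saks, and Wigderson 1986; Borst et al. 2022). Hunter and Pippenger (2010) compare one-ended and two-ended probing of channel graphs. None of these works compares a lone traveler with a fleet that must arrive in full.

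## Variants of the Canadian Traveler Problem

An *instance* is an undirected graph $G=(V,E)$ with a source $s$, a target $t$, and weights $w(e)\ge0$. Edges are blocked independently with known probabilities. The resulting assignment, called the *weather*, stays fixed. An edge that is never blocked is *sure*, and we assume that there is a sure path from $s$ to $t$. An agent sees the status of the edges at each vertex it visits, except that on reaching $t$ it retires and observes nothing more.

We write $\mathrm{ONE}(G)$ for the optimal expected cost of one agent, $\mathrm{DIST}(G)$ for the expected length of a shortest traversable $s$–$t$ path, and $W(G)$ for the total edge weight. Randomization does not improve an optimal policy. At any moment, an agent can return to $s$ and take the sure path at a cost of at most $2W(G)$.

### Multi-agent CTP

All $n$ agents start at $s$, and they share every observation immediately. We minimize the expected sum of their costs.

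**Repeated-task CTP.** In CTP-REP($n$), an agent starts only after its predecessor has reached $t$. The optimal cost is $\mathrm{REP}_n(G)\ge\mathrm{ONE}(G)$.

**Interleaved CTP.** In CTP-MULTI($n$), the agents move in any order and wait for free. The optimal cost of bringing all of them to $t$ is $\mathrm{MULTI}_n(G)$. We write $\mathrm{SCOUT}_n(G)$ for the optimal cost of bringing just one of them there. Thus $\mathrm{SCOUT}_1=\mathrm{ONE}$, and $\mathrm{SCOUT}_n$ does not increase with $n$.

**Pay-once CTP.** Here there is one agent, and each edge is charged only on its first traversal. The optimal cost is $\mathrm{ONCE}(G)$. Such an agent can replay the moves of a fleet, because it travels between the positions of the fleet's agents for free. Hence, for every $n$,

$$\mathrm{ONCE}(G)\le \mathrm{SCOUT}_n(G)\le \mathrm{MULTI}_n(G). \tag{1}$$

### Series-parallel graphs

**Definition 1** *A* network *is a graph with a source and a sink, built by the following rules.*

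- *A single edge is a network of depth 0.*
- *A series composition of networks is a network, whose depth is the largest depth of a component.*
- *A parallel composition of networks is a network, whose depth is one more than the largest depth of a component.*

*The networks that occur in the construction are its* parts. *The components of a parallel composition are* branches.

A network used as an instance has source $s$ and sink $t$. Disjoint-path graphs have depth 1.

## Theoretical Results on Two Agents

We first show that inequality (1) can be made nearly tight without helping a lone agent. The tool is a shortcut that can only be found cheaply by working alternately at its two ends.

**Definition 2** *Fix an even $k$, reals $\varepsilon>0$ and $0<\rho\le 1/2$, and an integer $N$. A* lock *between $u$ and $v$ consists of $N$ disjoint paths. Read from $u$ to $v$, the edges of each path are*

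$$\sigma_1,g_1,\sigma_3,g_3,\dots,\sigma_{k-1},g_{k-1},\ \sigma_{k+1},\ g_k,\sigma_k,\dots,g_4,\sigma_4,g_2,\sigma_2 .$$

*The* segment *$\sigma_i$ is sure and has weight $\varepsilon\rho^{k+1-i}$. The* gate *$g_i$ has weight 0 and is traversable with probability $\rho$. A path is* good *if all its gates are traversable.*

Each path has length at most $2\varepsilon$.

**Lemma 1**

*(a) Two agents at $u$ and $v$ can find a good path, if there is one, and return to $u$ and $v$, at expected total cost at most $2k\varepsilon$.*

*(b) Consider any policy of expected cost $K$, for any number of agents, in a graph containing such locks. With probability at least $1-K\rho/\varepsilon$, every good path whose segments all get traversed is* explored in order. *This means that, for each $i\le k$, gate $g_i$ is first seen after the first traversal of $\sigma_i$ and before the first traversal of $\sigma_{i+1}$. The same holds if networks are inserted in series between segments and gates.*

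**Proof:** (a) Test the paths one at a time. For $i=1,\dots,k$, the agent on the appropriate side crosses $\sigma_i$ and inspects $g_i$. Both agents go back when a gate is blocked or all gates have been inspected. A test has expected cost $2\sum_{i\le k}\rho^{i-1}\varepsilon\rho^{k+1-i}=2k\varepsilon\rho^k$. The expected number of tests is at most $\rho^{-k}$.

(b) Call the first traversal of $\sigma_i$ *premature* if fewer than $i-1$ gates of its path have been seen before it. At least $k-i+2$ gates are then unseen. Given the history, the path is therefore good with probability at most

$$\rho^{k-i+2}=(\rho/\varepsilon)\,w(\sigma_i).$$

Summing over all segments, the probability of a premature traversal on some good path is at most $K\rho/\varepsilon$.

Now take a path whose segments are all traversed, none prematurely. A gate is first seen only after an agent has crossed the segment next to it on one side. The gate on the other side of that segment, if any, was seen earlier. So the number of gates seen never exceeds the number of segments traversed.

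It follows that the $r$-th segment to be traversed has index at most $r$, and so the order is $\sigma_1,\dots,\sigma_{k+1}$. Before $\sigma_{i+1}$ is traversed, only $g_1,\dots,g_i$ can have been seen. All of them have been, since that traversal is not premature. □

**Theorem 1** *For every instance $G$, every $n\ge2$ and every $\eta>0$, there is an instance $G^*$ with*

$$\mathrm{ONE}(G^*)\ge \mathrm{ONE}(G)-\eta,\qquad \mathrm{MULTI}_m(G^*)\le \mathrm{ONCE}(G)+\eta\quad(2\le m\le n).$$

*If $G$ is a network of depth $h$, then $G^*$ is a network of depth at most $h+1$.*

**Proof:** Adding a small constant to all weights does not decrease $\mathrm{ONE}$, and changes $\mathrm{ONCE}$ arbitrarily little. We may thus assume that the least weight $w_0$ is positive. Let $W=W(G)$. To obtain $G^*$, put a lock in parallel with every edge, and attach a new target to $t$ by a sure edge of weight 0. Agents at $t$ now remain active.

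*The fleet.* The agents follow an optimal pay-once policy of $G$ as a convoy. That policy makes at most $\mu$ moves, for some $\mu$ depending only on $G$.

When an edge is needed for the first time, one agent crosses it. This agent and one who stayed behind apply Lemma 1(a). Every other passage between the two endpoints uses the good path they find, or the edge itself if there is none. The expected cost is at most

$$\mathrm{ONCE}(G)+2k\varepsilon|E|+2\varepsilon n\mu+n\mu W|E|(1-\rho^k)^N .$$

*Sequential agents.* Consider a sequential policy for at most $n<k$ agents, with expected cost $K$. Suppose that some agent passes through a lock from end to end. Consider the first path so used, and let its ends be $u$ and $v$.

If this path was explored in order, then $\sigma_1,\dots,\sigma_k$ were first traversed alternately from $u$ and from $v$. Of the $k-1$ intervals between these traversals, at most $n-1$ contain a change of active agent. Each of the others contains a trip between $u$ and $v$. Such a trip passes through no lock, so it costs at least $w_0$. Lemma 1(b) and Markov's inequality give

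$$\Pr[\text{some agent passes through a lock}]\le K\left(\frac{\rho}{\varepsilon}+\frac1{(k-n)w_0}\right). \tag{2}$$

A lone agent in $G$ can sample the gates privately and simulate an optimal single-agent policy of $G^*$. It waits at the entrance whenever the simulated agent is inside a lock. If the simulated agent passes through a lock, it finishes at a cost of at most $2W$. Since $\mathrm{ONE}(G^*)\le W$,

$$\mathrm{ONE}(G)\le \mathrm{ONE}(G^*)+2W^2\left(\frac{\rho}{\varepsilon}+\frac1{(k-n)w_0}\right).$$

Choose $k$ large, then $\varepsilon$ small, then $\rho$ small, and then $N$ large. All error terms become arbitrarily small. □

By (1) and Theorem 1, the supremum of $\mathrm{ONE}/\mathrm{MULTI}_n$ over all instances equals that of $\mathrm{ONE}/\mathrm{ONCE}$, for each $n\ge2$.

**Example 1** *Let $G$ have many disjoint paths, each a sure edge of weight 1 followed by an edge of weight 0 that is traversable with probability $1/10$. Add a sure $s$–$t$ edge of weight 20. As the number of paths grows, $\mathrm{ONCE}(G)\to10$ and $\mathrm{ONE}(G)\to19$. In $G^*$, one truck pays about 19, while two trucks together pay about 10.*

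## Theoretical Results on Series-Parallel Graphs

### A lower bound linear in the depth

In Example 1, backtracking at most doubles the cost. To get a larger factor, we nest a gadget in which returning to an earlier junction pays off only if the return is free.

**Definition 3** *Let $H$ be a network with a sure path, and let $M$ be an integer. A* road of size $x$ *is the series composition of $M$ independent copies of $H$, with all weights multiplied by $x/M$.*

An *exploration* is a policy that may use independent randomness and may stop at any time.

**Lemma 2** *Suppose that $\mathrm{SCOUT}_m(H)\ge1$. Let at most $m$ agents explore a road of size $x$ from its source. Their expected cost up to the first visit to its sink is at least*

$$x\Pr[\text{the sink is reached}]-2xW(H)/M .$$

**Proof:** Fix a copy $C$, the weather outside $C$, and the randomness. These determine whether the source of $C$ is reached. If it is, the moves in $C$ form a scouting policy for $C$ that may stop early. In that case one agent could finish $C$ at a cost of at most $2xW(H)/M$.

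The expected cost paid in $C$ before its sink is visited is therefore at least

$$\frac xM\Pr[\text{source of }C\text{ reached}]-\frac{2xW(H)}M\Pr[\text{source of }C\text{ reached, but not its sink}].$$

Sum over the copies. The events in the second term are disjoint. □

**Lemma 3** *Let $H$ be a network of depth at most $h$ with a sure path. Suppose that $\mathrm{ONE}(H)\ge1$ and $\mathrm{DIST}(H)\ge q$, where $0<q<1$. For every $\eta>0$ there is a network $H'$ of depth at most $h+2$, with a sure path, such that*

$$\mathrm{ONE}(H')\ge1-\eta,\qquad \mathrm{ONCE}(H')\le\left(1-\frac q6\right)\mathrm{ONCE}(H),\qquad \mathrm{DIST}(H')\ge q(1-q).$$

```
        road A, size 1           e_u : 0 | 1/2
    +------------------- u ------------------------+
    |                    |       road B, size 4    |
    a                    +-------------------------b
    |                                              |
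    +------------------- v ------------------------+
        road C, size 3q          e_v : 0 | 1-q
```

*Figure 1: The gadget, with source $a$ and sink $b$. An edge is labeled by its weight and its blocking probability.*

**Proof:** We analyze the network in Figure 1, and obtain $H'$ by dividing its weights by 3. Let $W=W(H)$.

*Pay-once cost.* Cross $A$, and finish through $e_u$ if it is traversable. Otherwise cross $C$ and try $e_v$. If that edge is also blocked, cross $B$. The expected cost is

$$\left(1+\tfrac12\bigl(3q+4(1-q)\bigr)\right)\mathrm{ONCE}(H)=\left(3-\tfrac q2\right)\mathrm{ONCE}(H).$$

*Distance.* With probability $1-q$, the edge $e_v$ is blocked. The expected distance is then $(1+4/2)\,\mathrm{DIST}(H)\ge3q$.

*Lone cost.* Fix a deterministic policy, and define four indicators:

- $I_u$ and $I_v$: the agent visits $u$, respectively $v$;
- $I_B$: it reaches $b$ through road $B$;
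- $I_R$: it visits both $u$ and $v$, and visits $u$ first.

The run ends at $b$, so each road is entered only through its source. When $I_R=1$, the agent walks back through $A$ after first reaching $u$. This costs at least the distance $d$ across $A$, and is not counted by Lemma 2.

The variable $d$ is an average of $M$ independent variables in $[0,W]$, each with mean at least $q$. Hence $E[I_Rd]\ge qE[I_R]-W/\sqrt M$. Applying Lemma 2 to the three roads, the expected cost is at least

$$E[Z]-\frac{16W}M-\frac W{\sqrt M},\qquad\text{where } Z=I_u+3qI_v+4I_B+qI_R .$$

To bound $E[Z]$, condition on the weather of the three roads. This determines which of $u$ and $v$ is visited first.

**(1:) $v$ is first.** If $e_v$ is blocked, the agent must visit $u$. If $e_u$ is blocked as well, it must cross $B$. Thus $E[Z]\ge3q+(1-q)(1+2)=3$.

**(2:) $u$ is first.** Suppose that $e_u$ is blocked. Whether the agent goes on to visit $v$ does not depend on $e_v$. If it does not visit $v$, then $4I_B=4$. If it does, the last three terms of $Z$ have expectation at least $3q+4(1-q)+q=4$. Thus $E[Z]\ge1+4/2=3$.

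Taking $M$ large completes the proof. □

**Theorem 2** *For every $j\ge0$, there is a network $H_j$ of depth at most $2j$ with $\mathrm{ONE}(H_j)\ge1$ and $\mathrm{ONCE}(H_j)\le(1+j/144)^{-1}$.*

**Proof:** Let $q_0=1/12$ and $q_{j+1}=q_j-q_j^2/12$. We maintain

$$\mathrm{ONE}(H_j)\ge1,\qquad \mathrm{DIST}(H_j)\ge q_j,\qquad \mathrm{ONCE}(H_j)\le12q_j .$$

For $H_0$, take a sure edge of weight 1. Given $H_j$, apply Lemma 3 with $q=q_j$ and $\eta=q^2$, and put a sure edge of weight $q^2$ in series before the result. This edge adds $q^2$ to all three quantities. So $\mathrm{ONE}\ge1$, $\mathrm{DIST}\ge q\ge q_{j+1}$, and

$$\mathrm{ONCE}\le12q(1-q/6)+q^2=12q_{j+1}.$$

Finally, $1/q_{j+1}\ge1/q_j+1/12$, which gives $12q_j\le(1+j/144)^{-1}$. □

Theorems 1 and 2 together show that $\mathrm{ONE}/\mathrm{MULTI}_2$ is unbounded.

### A matching upper bound

We describe the structure of an optimal pay-once policy, and then show how a walking agent can imitate it.

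A pay-once policy can be written as a sequence of *steps*. A step either *looks* at an edge incident to a visited vertex, for free, or *crosses* a traversable edge for the first time. A *search* of a network $H$ starts at its source. It either reaches the sink and *succeeds*, or gives up and pays a penalty $y\ge0$. Let $f_H(x,y)$ be the optimal expected remaining cost from state $x$, including the penalty. We omit $x$ for the initial state.

**Definition 4** *A* plan *is a deterministic rule that prescribes steps until it succeeds or declares failure. It is* universal *if, for every $y$, the value $f_H(y)$ is attained by following the plan and choosing only when to give up.*

**Lemma 4** *Every network has a universal plan of the following recursive form.*

- *For an edge, look at it from its source, and cross it if it is traversable.*
- *For a series composition, run the plans of the components in order, and fail if one fails.*
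- *For a parallel composition, interleave the plans of the branches until one succeeds or all have failed. The next branch is chosen from the outcomes so far.*

**Proof:** The claim is clear for an edge.

For $H_1$ followed by $H_2$, nothing is seen in $H_2$ until the common vertex is reached. After that, steps in $H_1$ are useless. Hence $f_H(y)=f_{H_2}(y)+f_{H_1}(y-f_{H_2}(y))$, and the concatenated plan attains this value.

For a parallel composition we use Whittle's (1980) argument. Let $f_i$ be the value function of branch $i$. As a function of $y$, $f_i(x_i,y)$ is concave, vanishes at 0, and has slopes in $[0,1]$. It therefore equals $E\min(y,\Gamma_i)$ for a random variable $\Gamma_i\in[0,\infty]$ whose law depends on $x_i$. Take these variables to be independent, and set

$$\Psi=E\min(y,\Gamma_1,\Gamma_2,\dots)=E\,f_i(x_i,Y_i),\qquad Y_i=\min\bigl(y,\min_{l\ne i}\Gamma_l\bigr).$$

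A step of cost $w$ in branch $i$ satisfies $f_i(x_i,z)\le w+E f_i(x_i',z)$ for every $z$, where $x_i'$ is the next state. So $\Psi$ falls in expectation by at most the cost of any step. Also $\Psi\le y$, and $\Psi=0$ on success. The initial value of $\Psi$ is thus a lower bound on $f_H(y)$.

Define $\bar f_i$, $\bar\Gamma_i$, $\bar Y_i$ and $\bar\Psi$ in the same way, for searches that must follow the plan of each branch. By universality, $\bar\Psi=\Psi$ initially. The *index* of branch $i$ is

$$\gamma_i=\sup\{z:\bar f_i(x_i,z)=z\}.$$

It is the essential infimum of $\bar\Gamma_i$, and is infinite for a failed branch. For $z>\gamma_i$, taking the next step is optimal, so $\bar f_i(x_i,z)=w+E\bar f_i(x_i',z)$. By continuity this also holds at $z=\gamma_i$.

Let the plan of $H$ always advance an unfinished branch of least index, breaking ties in a fixed order. Given $y$, give up when all indices are at least $y$. Until then, the advanced branch has $\bar Y_i\ge\gamma_i$ almost surely, so $\bar\Psi$ falls in expectation by exactly the cost of the step. At the end, $\bar\Psi$ is 0 on success and $y$ otherwise. The lower bound is therefore attained. □

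For an instance $G$ and $y>W(G)$, giving up is never optimal. So the plan of $G$ succeeds, and its cost $X$ satisfies $E[X]=\mathrm{ONCE}(G)$.

**Theorem 3** *If $G$ is a network of depth at most $h$, where $h\ge1$, then for every $n\ge1$,*

$$\mathrm{REP}_n(G)\le(20h+n+1)\,\mathrm{ONCE}(G).$$

**Proof:** The first agent imitates the plan. Whenever it walks into a branch, it works ahead far enough to justify the walk.

*Trails.* At each stage of its plan, a part has a *trail*, which is a path of crossed edges starting at its source.

- The trail of an edge is empty until the edge is crossed, and is then the edge itself.
- The trail of a series composition is the concatenation of the trails of its components.
- The trail of a parallel composition is empty until a branch succeeds, and is then the trail of that branch.

*Rounds.* For each part we define a walking routine, with one *round* for each step of its plan. After round $j$, the agent knows the outcomes of the first $j$ steps and stands at the end of the corresponding trail. The cost of a round is at least the growth of the trail in that step. The routine uses only the statuses it has explicitly looked at inside the part.

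For an edge, a round is just the step. For a series composition, run the routines of the components in order.

For a parallel composition, let $c=3h$. The *price* of a round of a branch is its expected cost, given the statuses looked at in the earlier rounds of that branch. Group the rounds of each branch into consecutive *batches*. Suppose that a batch starts when the branch's trail has length $\ell$. It contains one round unconditionally, followed by as many further rounds as have total price at most $c\ell$. To execute the batch, the agent walks out along the trail, performs these rounds, and walks back along the new trail.

A round of the parallel composition is now as follows. Its plan calls for the next step of some branch. If the corresponding round has not yet been performed, execute the batch that starts with it. If that step is the success of the branch, walk along the branch's trail to the sink. The stated properties of rounds hold by induction.

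*The cost of one parallel part.* For a part $H$, let $\tau_H$ be the number of its steps that the plan of $G$ executes. Let $L_H$ be the length of its trail after these steps, and $A_H$ the cost of its first $\tau_H$ rounds. Let $J_H$ indicate that $H$ has not succeeded within these steps. For a series composition, $A_H$ is the sum of the corresponding costs of its components.

Let $H$ be a parallel composition, and consider branch $i$. The first $\tau_H$ rounds of $H$ execute exactly the batches of this branch that start at a round numbered at most $\tau_i$. If there are none, the branch costs nothing. Otherwise let there be $B$ of them, starting with trail lengths $\ell_1\le\dots\le\ell_B\le L_i$.

Call their rounds after round $\tau_i$ *extra*, and let $O_i$ be the cost of the extra rounds. The last batch ends with a trail of length at most $L_i+O_i$. Including a possible final walk to the sink, the cost paid in this branch is at most

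$$A_i+2O_i+2\sum_{b<B}\ell_b+4L_i .$$

We bound the two middle terms by prices.

- For $b<B$, take the rounds of batch $b$ other than the first, together with the first round of batch $b+1$. Their total price exceeds $c\ell_b$. These sets of rounds are disjoint and lie among the first $\tau_i$. So $c\sum_{b<B}\ell_b$ is at most the total price of the first $\tau_i$ rounds.
- The extra rounds have total price at most $cL_i$, and there are none if the branch has succeeded.

The events "$j\le\tau_i$" and "round $j$ is extra" are both determined by the weather outside the branch and the statuses looked at in its first $j-1$ rounds. For each of these two sets of rounds, the expected total price therefore equals the expected total cost. Hence

$$E[A_H]\le\sum_i\Bigl((1+2/c)\,E[A_i]+4E[L_i]+2c\,E[J_iL_i]\Bigr). \tag{3}$$

*Summing over the parts.* Every edge lies in at most $h$ branches. Unfolding (3) gives

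$$E[A_G]\le(1+2/c)^h\;E\Bigl[X+4\sum_iL_i+2c\sum_iJ_iL_i\Bigr],$$

where the sums now range over all branches in $G$. Trails consist of crossed edges, so $\sum_iL_i\le hX$.

If one branch lies strictly inside another and contributes an edge to the trail of the outer one, then the inner branch has succeeded. The trails of unsuccessful branches are therefore edge-disjoint, and $\sum_iJ_iL_i\le X$. Since $(1+2/c)^h\le e^{2/3}<2$,

$$E[A_G]\le(20h+2)\,\mathrm{ONCE}(G).$$

The routine might step onto $t$ before its final move. This happens only when it completes the trail of a branch, and its next move is then back along the same edge. It uses no observation made at $t$, so we omit both moves. The first agent thus stays active until the end. The other $n-1$ agents follow the final trail of $G$, whose length is at most $X$. □

**Corollary 1** *For all $h\ge1$ and $n\ge2$, with suprema over networks of depth at most $h$ and positive optimal cost,*

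$$\frac h{288}\le\sup\frac{\mathrm{ONE}}{\mathrm{MULTI}_n}\le20h+2,\qquad \max\Bigl(n,\frac h{288}\Bigr)\le\sup\frac{\mathrm{REP}_n}{\mathrm{MULTI}_n}\le20h+n+1 .$$

**Proof:** The upper bounds follow from (1) and Theorem 3. For the bound $h/288$, apply Theorem 1 to $H_j$ with $j=\lfloor(h-1)/2\rfloor$, and recall that $\mathrm{REP}_n\ge\mathrm{ONE}$.

For the bound $n$, apply Theorem 1 to a single sure edge of weight 1. The interleaved fleet pays at most $1+\eta$. An optimal sequential fleet has $K\le n$, so by (2) it passes through the lock with arbitrarily small probability. Otherwise each of its agents pays at least 1. □

## Generalization to Larger Fleets

Corollary 1 compares a fleet with a lone agent. We now show that an unbounded drop in cost can occur at any fleet size.

**Theorem 4** *For every $m\ge1$ and $\eta>0$, there is a network with $\mathrm{SCOUT}_m\ge1$ and $\mathrm{MULTI}_{m+1}\le\eta$. In particular, every fleet of at most $m$ agents pays at least 1 on it.*

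The case $m=1$ follows from Theorems 1 and 2 by scaling. For the induction step, we turn the network for $m-1$ into a passage that requires $m$ agents.

**Lemma 5** *Let $m\ge2$, and suppose that Theorem 4 holds for $m-1$. For every $0<\delta<1$ there is a network with a sure path, called a* door, *with these properties.*

*(a) $m$ agents can all get from its source to its sink at expected total cost at most $\delta$.*

*(b) An exploration from its source by at most $m-1$ agents, with expected cost $K$, reaches its sink with probability at most $\delta(K+1)$.*

*(c) An exploration from its sink by any number of agents, with expected cost $K$, reaches its source with probability at most $\delta K$.*

**Proof:** Take $H$ with $\mathrm{SCOUT}_{m-1}(H)\ge1$ and $\mathrm{MULTI}_m(H)\le\delta^2/2$. Form a road of size $1/\delta$ with $M\ge2W(H)/\delta$. A group of $m$ agents crosses it, copy by copy, at expected cost at most $\delta/2$. Lemma 2 gives (b).

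After the road, put in series a parallel composition of a sure edge of weight $2/\delta$ and many two-edge paths. Each path begins with an edge of weight 0 that is traversable with probability $\delta\varepsilon'/2$. It ends with a sure edge of weight $\varepsilon'=\delta/(4m)$.

Going forward, the agents see all the uncertain edges at once. With enough paths, they cross at expected total cost at most $\delta/2$, which proves (a). Going backward, they pay $\varepsilon'$ to see each uncertain edge. They thus succeed through a two-edge path with probability at most $\delta K/2$. The same bound holds for the expensive edge, which proves (c). □

**Proof of Theorem 4:** Let $m\ge2$. By Theorem 2, scaling, and a small perturbation, there is a network $G$ with least weight $w_0>0$, $\mathrm{ONE}(G)\ge2$ and $\mathrm{ONCE}(G)\le\eta/(2m)$. Let $W=W(G)$. Replace each edge $e$, with source $u$ and sink $v$, by the parallel composition of two things:

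- the edge $e$ from $u$ to a new vertex $u_e$, followed by a door with source $u_e$ and sink $v$;
- a lock between $u$ and $v$, in whose paths a door leads from $\sigma_i$ to $g_i$ for every even $i$.

Attach a new target to $t$ by a sure edge of weight 0. The parameters are chosen in the order $k,\varepsilon,\rho,N,\delta$. Let $\Delta$ be the number of doors, which does not depend on $\delta$.

*A fleet of $m+1$ agents.* The fleet follows the plan of $G$ from Lemma 4, which makes every first crossing from source to sink. For such a crossing, $m$ agents cross $e$ and its door, while one stays at $u$. They test the lock as in Lemma 1(a), with the group of $m$ working from $v$ and opening the doors. Later passages use the good path, as in Theorem 1.

Each door is opened at most once, and then has a known path no longer than the cost of opening it. The number of passages through doors is bounded independently of $\delta$, so their total expected cost tends to 0 with $\delta$. The remaining cost is $m\cdot\mathrm{ONCE}(G)$, plus error terms like those in Theorem 1. The total can be made at most $\eta$.

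*A fleet of $m$ agents.* Suppose that some scouting policy has expected cost $K<1$. Call a door *forced* if one of the following occurs:

- its source is first visited from inside the door;
- its sink is first visited from inside the door, and there was no earlier moment at which all $m$ agents were in the door, terminals included.

Until the second of its terminals is visited, agents enter and leave a door only through the first. Lemma 5(b) and (c) therefore show that some door is forced with probability at most $3\delta\Delta$.

Call a lock path *broken* once it is good and all its segments have been traversed. Suppose that no door is forced, and that the first broken path, between $u$ and $v$, was explored in order. Fix an even $i\le k-2$. Between the first traversals of $\sigma_i$ and $\sigma_{i+1}$, the door leading to $g_i$ was opened. So all $m$ agents were together on the $v$ side during that interval. One of them then had to travel to $u$ in order to traverse $\sigma_{i+1}$, at a cost of at least $w_0$.

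By Lemma 1(b) and Markov's inequality, the probability that some door is forced or some path is broken is at most

$$\beta=3\delta\Delta+\frac\rho\varepsilon+\frac1{(k/2-1)w_0}.$$

A lone agent in $G$ now simulates the fleet, sampling the weather of all doors and locks privately. It copies the traversals of original edges made by agent 1. It stands at $v$ while agent 1 is in the door from $u_e$ to $v$, and it waits at the entrance while agent 1 is inside a lock. If a door is forced or a path is broken, it finishes at a cost of at most $2W$.

We check that it has the information needed for this simulation. Until one of those two events, $u_e$ is first visited from $u$, so the fleet sees the status of $e$ only after visiting $u$. Also, the fleet first reaches a vertex $v\ne s$ of $G$ only through a door with sink $v$. Agent 1 has been in that door earlier, so the lone agent has already visited $v$. Thus the lone agent knows every status in $G$ that the fleet knows, and it reaches $t$ no later than the fleet.

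It follows that $\mathrm{ONE}(G)\le K+2W\beta$. For suitable parameters this is less than 2, a contradiction. □

## Discussion

The saving in Theorem 1 comes from having two agents in different places at the same time. Each observation at one end of a lock makes the next, more expensive observation at the other end worthwhile. A lone agent would have to commute between the ends.

The last instance in the proof of Corollary 1 is a disjoint-path graph with one extra edge of weight 0 in front of the target. It does not contradict the conjecture of Bnaya et al. (2011), because that edge lets an agent remain active at the far end of the paths. It does show that any proof of the conjecture must use the rule that agents retire at $t$.

Edges of weight 0 are only a convenience. Adding a small constant to every weight preserves the lower bounds on cost, and changes the cost of our fleet policies arbitrarily little.

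Our instances are very large, and we make no claim that the effect is common on small graphs. The linear upper bound is proved only for series-parallel networks, and we do not bound the time needed to compute its policy. Theorem 4 gives no useful bound on the depth.

## Conclusions

With independent blockages and interleaved moves, a fleet that must arrive in full can pay arbitrarily less than a lone traveler. For every fleet size of at least two, the worst-case ratio on series-parallel networks is linear in the nesting depth. The worst-case gain over sequential travel is of order $n+h$, so it cannot be bounded in terms of the number of agents alone. Each additional agent can, on a suitable instance, reduce the total cost by an arbitrary factor.

It remains open how fast these ratios can grow with the number of edges, particularly in general graphs. It would also be useful to find the smallest instance on which two travelers are cheaper than one.
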